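\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\angl}[1]{\langle #1\rangle}

\title{A Single-Supermartingale Proof of High-Probability Bounds for SGD
under the Polyak-\L ojasiewicz Condition with Markovian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kar, Chandak, Singh, Moulines, Bhatnagar and Bambos proved a uniform-in-time
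high-probability bound for SGD on P\L{} objectives, with Markovian and
martingale difference noise that may grow with the objective. We give a short,
self-contained proof of their theorem. We raise the rescaled suboptimality to
a power of order $\log(1/\delta)$ and then add the usual Poisson correction.
The resulting process satisfies a one-step drift inequality on the whole
space, and one application of Ville's inequality finishes the proof. No good
events, unrolled recursions or union bounds are needed. The bound is also
sharper than the original: it is linear instead of quadratic in the mixing
time, and it does not depend on the dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic gradient descent (SGD) minimizes a function $f:\bR^d\to\bR$ through
the recursion
\begin{equation}\label{eq:sgd}
  x_{k+1}=x_k-\alpha_kG_k,\qquad k=0,1,\ldots,
\end{equation}
in which $\alpha_k$ is a stepsize and $G_k$ estimates $\nabla f(x_k)$.
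Progress is measured by $\Delta_k=f(x_k)-f^\star$, where
$f^\star=\inf f>-\infty$. A common substitute for strong convexity is the
Polyak-\L ojasiewicz (P\L) condition \cite{polyak,karimi}: for some $\mu>0$,
\begin{equation}\label{eq:pl}
  \norm{\nabla f(x)}^2\ge 2\mu\,(f(x)-f^\star)\qquad\forall x\in\bR^d .
\end{equation}

Kar et al.\ \cite{kar} studied \eqref{eq:sgd} under \eqref{eq:pl} when $G_k$
is driven by a Markov chain with mixing time $\tau$. Their main theorem states
that, with probability at least $1-\delta$, one has
$\Delta_k=\cO(\tau^2\log(k/\delta)/(\mu^2k))$ for all $k$ simultaneously. Two
features make this delicate. The estimate $G_k$ is biased given the past, and
its size is controlled only by $\Delta_k$, the very quantity to be bounded.

\subsection{Our Contributions}
\begin{itemize}
\item We prove the main theorem of \cite{kar} from one drift inequality, valid
however large $\Delta_k$ is. The only probabilistic theorem we quote is
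Ville's maximal inequality.
\item The same computation replaces the factor $\tau^2d$ in the constants of
\cite{kar} by $\tau$, while keeping a single logarithm. Linear dependence on
$\tau$, up to logarithmic factors, was first obtained in \cite{sarkar} by a
different method.
\end{itemize}

\subsection{Related Works}
We know of two earlier proofs in this setting. The proof in \cite{kar} unrolls
the descent recursion, splits the noise by the Poisson equation, and sums the
remainder by parts. It then truncates the martingale part to a sequence of good
events and applies the Azuma--Hoeffding inequality at every horizon. A union
bound over the first failure, and two implicit inequalities for the constants,
close the argument. Sarkar, Chakrabartty and Aggarwal \cite{sarkar} keep the
unrolling and the first-failure argument but replace the Poisson equation by
delayed iterates. They split the Markovian sum into four parts and apply
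martingale concentration along residue classes of the delay. This gives the
rate $\widetilde\cO(\tau/k)$, and they also prove a lower bound
$\Omega(\tau/k)$. For martingale difference noise, Chandak \cite{chandak}
applies the good-event method to contractive stochastic approximation, and
\cite{chenfeng,pham} obtain time-uniform bounds with an iterated logarithm.

The ingredients of our proof are known. The Poisson equation was used for
stochastic approximation by M\'etivier and Priouret \cite{metivier}, and adding
its solution to a Lyapunov function is the perturbed Lyapunov function method
\cite{kushner}. Powers of the error serve as Lyapunov functions for moment
bounds in \cite{jentzen,srikant}, and together with the Poisson equation in
\cite{wang}. Durmus et al.\ \cite{durmus} derive tail bounds for linear
stochastic approximation from moments whose order is limited by the stepsize.
Our last step is the compensation device of Robbins and Siegmund
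\cite{robbins}. Closest in method are Chen, Maguluri and Zubeldia \cite{cmz}
and Agrawal, Maguluri and Zubeldia \cite{amz}. They apply Ville's inequality to
exponential supermartingales, with a Poisson correction in \cite{amz}. For
multiplicative noise they first need a bound on the iterates, which comes from
worst-case estimates, bootstrapping or an auxiliary projected algorithm. Our
contribution is a choice of Lyapunov function for which no preliminary bound is
needed.

\subsection{Outline and Notation}
Sections~\ref{sec:setup} and~\ref{sec:results} give the assumptions and the
theorem. Section~\ref{sec:outline} constructs the Lyapunov function and states
two lemmas, and Section~\ref{sec:conclusion} concludes. Complete proofs are in
Appendix~\ref{sec:proofs}. Norms and inner products are Euclidean. In our
results, $\cO(\cdot)$ hides a constant depending only on the parameters
$A,B,C,L,L_g$ and the product $\mu a$ introduced below.

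\section{Problem Formulation}\label{sec:setup}

We work in the model of \cite{kar}. The gradient estimate is
\[
  G_k=g(x_k,Z_k)+M_{k+1},
\]
where $g$ is measurable and $Z_k$ takes values in a measurable space $\cZ$.
Let $\cF_k=\sigma(x_0,M_j,Z_j:j\le k)$. We take $x_0$ to be deterministic; a
random $x_0$ is handled by conditioning on it.

\begin{assumption}\label{as:smooth}
The gradient $\nabla f$ is $L$-Lipschitz.
\end{assumption}
This gives the standard estimates
\begin{equation}\label{eq:smooth}
  |f(y)-f(x)-\angl{\nabla f(x),y-x}|\le\tfrac L2\norm{y-x}^2,
  \qquad
  \norm{\nabla f(x)}^2\le 2L(f(x)-f^\star),
\end{equation}
the second by taking $y=x-\nabla f(x)/L$ in the first. Comparing with
\eqref{eq:pl}, we may assume $\mu\le L$, since otherwise $f$ is constant.

\begin{assumption}\label{as:mart}
Each $M_{k+1}$ is integrable, and $\bE[M_{k+1}\mid\cF_k]=0$.
\end{assumption}

The next assumption is the almost-sure form of the ABC condition \cite{khaled}.
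\begin{assumption}\label{as:abc}
For some $A,B,C\ge0$ and all $k$, almost surely
$\norm{G_k}^2\le A\norm{\nabla f(x_k)}^2+B\Delta_k+C$.
\end{assumption}

\begin{assumption}\label{as:markov}
Given $\cF_k$, the law of $Z_{k+1}$ is $P(Z_k,\cdot)$, where $P$ is a Markov
kernel with invariant distribution $\pi$. For some integer $\tau\ge1$,
\[
  |P^j(z,E)-\pi(E)|\le2^{-\lfloor j/\tau\rfloor}
  \qquad\text{for all $j\ge0$, $z\in\cZ$ and measurable $E\subseteq\cZ$.}
\]
Moreover, $\int g(x,z)\,\pi(dz)=\nabla f(x)$ for all $x$.
\end{assumption}
As in \cite{sarkar}, we make explicit that the Markov property is relative to
$\{\cF_k\}$. This is how it is used in \cite[Section~4]{kar}, where the Poisson
increments are taken to be $\{\cF_k\}$-martingale differences. The mixing
condition of \cite{kar} bounds the total mass of $|P^j(z,\cdot)-\pi|$ and so
implies ours. We do not need $\cZ$ to be compact.

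\begin{assumption}\label{as:lip}
For every $z$, the map $g(\cdot,z)$ is $L_g$-Lipschitz, and
$\norm{g(x,z)}^2\le A\norm{\nabla f(x)}^2+B(f(x)-f^\star)+C$ for all $x$.
\end{assumption}

\section{Results}\label{sec:results}

The stepsizes are those of \cite{kar}:
\[
  \alpha_k=\frac{a}{k+K_0},\qquad a\ge\frac2\mu .
\]

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:pl} and Assumptions~\ref{as:smooth}--\ref{as:lip} hold,
and let $\delta\in(0,1)$. There is a threshold
$\mathfrak c=\cO(\tau\mu^{-2}\log(2/\delta))$ such that, for every
$K_0\ge\mathfrak c$, with probability at least $1-\delta$,
\[
  \Delta_k\le\frac{eK_0\Delta_0}{k+K_0}
  +\cO\left(\frac{\tau\log(2k/\delta)}{\mu^2(k+K_0)}\right)
  \qquad\forall k\ge1 .
\]
\end{theorem}

Theorem~\ref{thm:full} gives the explicit constants. The result contains
\cite[Theorem~3.1]{kar}, whose order notation absorbs the transient
$K_0\Delta_0/(k+K_0)$ displayed in the detailed version
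\cite[Theorem~A.1]{kar}. For $K_0$ of the order of $\mathfrak c$, our whole
bound is $\cO((1+\Delta_0)\tau\log(2k/\delta)/(\mu^2k))$.
Remark~\ref{rem:one} recovers the form of the detailed version as well, with
coefficient one on the transient.

\medskip\noindent\textbf{Without Markov noise:}
If $G_k=\nabla f(x_k)+M_{k+1}$, take $\cZ$ to be a single point, $g=\nabla f$,
$\tau=1$ and $L_g=L$, and replace $A$ by $\max\{A,1\}$. Theorem~\ref{thm:main}
then gives \cite[Theorem~3.2]{kar}.

\section{Proof Outline}\label{sec:outline}

The bias of $G_k$ is removed by the classical solution of the Poisson equation,
\[
  V(x,z)=\sum_{j=0}^\infty\int g(x,z')\,\bigl(P^j(z,dz')-\pi(dz')\bigr).
\]

\begin{lemma}\label{lem:poisson}
For all $x,y\in\bR^d$ and $z\in\cZ$,
\begin{gather}
  V(x,z)-\int V(x,z')\,P(z,dz')=g(x,z)-\nabla f(x),\label{eq:poisson}\\
  \norm{V(x,z)}\le4\tau\sup_{z'}\norm{g(x,z')},\qquad
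  \norm{V(x,z)-V(y,z)}\le4\tau L_g\norm{x-y}.\label{eq:V}
\end{gather}
\end{lemma}

Set $b=2AL+B+\mu$ and $\kappa=250\,\tau L/\mu$. Fix a real exponent $p$, and
suppose that
\begin{equation}\label{eq:cond}
  p\ge\max\{2,\,L_g/L\},\qquad K_0\ge1+ab\kappa p .
\end{equation}
Write $N=\kappa p$ and $\alpha_{-1}=a/(K_0-1)$. For $k\ge0$ define
\[
  U_k=\frac{\Delta_k}{\alpha_{k-1}}+CN,\qquad
  w_k=\angl{\nabla f(x_k),V(x_k,Z_k)},\qquad
  X_k=U_k^p-pU_k^{p-1}w_k .
\]
The shift $CN$ turns the ABC condition into the homogeneous bound
$\norm{G_k}^2\le U_k/N$. One step therefore changes $U_k$ by a small fraction
of itself, whatever its size, and the same is true of $U_k^p$. This is why no
truncation is needed. The correction is added after taking the power, so $V$ is
never squared and $\tau$ enters only linearly.

\begin{lemma}\label{lem:drift}
In the setting of Theorem~\ref{thm:main}, suppose that \eqref{eq:cond} holds,
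and let $S=\frac32CN$. Then, for all $k\ge0$,
\[
  \text{\rm(a)}\quad\tfrac12U_k^p\le X_k\le\tfrac32U_k^p,
  \qquad\qquad
  \text{\rm(b)}\quad\bE[X_{k+1}\mid\cF_k]\le X_k+\mu\alpha_kS^p .
\]
\end{lemma}

The errors $\mu\alpha_kS^p$ accumulate only logarithmically. After dividing
$X_k$ by a sequence of order $\log^2k$ they become summable, and adding a bound
on their tail gives a nonnegative supermartingale. We then use Ville's
inequality \cite{ville}: \emph{if $\{Y_k\}$ is a nonnegative supermartingale
and $c>0$, then $\bP(\sup_kY_k>c)\le\bE[Y_0]/c$.} It costs a factor $1/\delta$
in $U_k^p$, which is only a constant factor in $U_k$ when $p$ is of order
$\log(1/\delta)$.

\section{Conclusion}\label{sec:conclusion}

The uniform-in-time bound of \cite{kar} follows from a one-step computation in
expectation, applied to a high power of the suboptimality. The proof also
explains the requirement that $K_0$ grow like $\log(1/\delta)$: by
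\eqref{eq:cond}, the initial stepsize limits the power that can be used. We
have not revisited the separate bound in expectation in \cite{kar}, which
assumes only conditional second moments of $G_k$.

\appendix
\section{Proofs required for Theorem~\ref{thm:main}}\label{sec:proofs}

\subsection{Proof for Lemma~\ref{lem:poisson}}
\begin{proof}
The total mass of $|P^j(z,\cdot)-\pi|$ is at most
$2\cdot2^{-\lfloor j/\tau\rfloor}$, and these numbers sum to $4\tau$. Since
$g(x,\cdot)$ is bounded, the series defining $V$ converges uniformly in $z$.
Using the integrands $g(x,\cdot)$ and $g(x,\cdot)-g(y,\cdot)$ gives
\eqref{eq:V}. Integration against $P(z,\cdot)$ maps the $j$th term of the
series to the next one. So the left side of \eqref{eq:poisson} is the term
$j=0$, which is $g(x,z)-\nabla f(x)$.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:drift}}
\begin{proof}
Put $\sigma_k=\sqrt{U_k/N}$ and $\eps_k=\sqrt{L\alpha_k/N}$. Condition
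\eqref{eq:cond} gives $\alpha_k\le\alpha_{k-1}\le1/(bN)$. It also gives
$K_0\ge2$, so $\alpha_{k-1}\le2\alpha_k$. Since
$\mu\alpha_k\le1/N\le1/(250p\tau)$,
\begin{equation}\label{eq:eps}
  250\,p\tau\,\eps_k^2=\mu\alpha_k,\qquad \eps_k\le\frac1{250\,p\tau}.
\end{equation}
By \eqref{eq:smooth} and Assumptions~\ref{as:abc} and~\ref{as:lip}, both
$\norm{G_k}^2$ and $\sup_z\norm{g(x_k,z)}^2$ are at most
$b\Delta_k+C\le\sigma_k^2$. Averaging $g$ over $\pi$ gives
$\norm{\nabla f(x_k)}\le\sigma_k$ too. Finally,
$\norm{\nabla f(x_k)}^2\le2L\Delta_k\le4L\alpha_kU_k$, so
\begin{equation}\label{eq:sizes}
  \norm{\nabla f(x_k)}\,\sigma_k\le2\eps_kU_k,\qquad
  L\alpha_k\sigma_k^2=\eps_k^2U_k .
\end{equation}

\smallskip\noindent\textbf{Proof of (a).}
By \eqref{eq:V}, \eqref{eq:sizes} and \eqref{eq:eps},
\begin{equation}\label{eq:w}
  |w_k|\le8\tau\eps_kU_k\le U_k/(2p).
\end{equation}

\smallskip\noindent\textbf{Proof of (b).}
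Write $U=U_k$, $\eps=\eps_k$ and $D=U_{k+1}-U_k$. Since
$1/\alpha_k-1/\alpha_{k-1}=1/a$, the estimates \eqref{eq:smooth} and
\eqref{eq:sizes} give
\begin{equation}\label{eq:D}
  D=\frac{\Delta_k}{a}+\frac{\Delta_{k+1}-\Delta_k}{\alpha_k}
   =\frac{\Delta_k}{a}-\angl{\nabla f(x_k),G_k}+r,
  \qquad |r|\le\tfrac12\eps^2U .
\end{equation}
Here $\Delta_k/a\le\frac12\mu\Delta_k\le\frac14\norm{\nabla f(x_k)}^2
\le\frac12\eps U$, and the inner product is at most $2\eps U$ in absolute
value. Hence $|D|\le3\eps U$. In particular $U_{k+1}\le2U_k$ for every $k$, so
all the random variables below are bounded. The mean value theorem with
$(1+3\eps)^{p-2}\le e^{3p\eps}\le2$, and \eqref{eq:w} at time $k+1$, give
respectively
\[
  |U_{k+1}^{p-1}-U^{p-1}|\le6p\eps\,U^{p-1},\qquad
  |D-w_{k+1}|\le3\eps U+16\tau\eps U\le19\tau\eps U .
\]
By convexity, $U_{k+1}^p-U^p\le pU_{k+1}^{p-1}D$. Therefore
\begin{align}
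  X_{k+1}-X_k
  &\le pU_{k+1}^{p-1}(D-w_{k+1})+pU^{p-1}w_k\notag\\
  &\le pU^{p-1}\bigl(D+w_k-w_{k+1}+114\,p\tau\eps^2U\bigr).\label{eq:X}
\end{align}

Next we replace $w_{k+1}$ by
$\widetilde w=\angl{\nabla f(x_k),V(x_k,Z_{k+1})}$, changing first the gradient
and then $V$. Using \eqref{eq:V}, $\norm{x_{k+1}-x_k}\le\alpha_k\sigma_k$,
$\sigma_{k+1}\le2\sigma_k$ and $2L+L_g\le2pL$, we get
\begin{equation}\label{eq:freeze}
  |w_{k+1}-\widetilde w|
  \le\alpha_k\sigma_k\,(4\tau L\sigma_{k+1}+4\tau L_g\sigma_k)
  \le8\,p\tau\eps^2U .
\end{equation}
By \eqref{eq:poisson} and Assumptions~\ref{as:mart} and~\ref{as:markov},
\[
  \bE[w_k-\widetilde w\mid\cF_k]=\angl{\nabla f(x_k),g(x_k,Z_k)-\nabla f(x_k)},
  \qquad \bE[G_k\mid\cF_k]=g(x_k,Z_k).
\]
So $g(x_k,Z_k)$ cancels when we add \eqref{eq:D}, and \eqref{eq:pl} yields
\begin{equation}\label{eq:mean}
  \bE[D+w_k-\widetilde w\mid\cF_k]
  \le\frac{\Delta_k}{a}-\norm{\nabla f(x_k)}^2+\tfrac12\eps^2U
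  \le-\tfrac32\mu\Delta_k+\tfrac12\eps^2U .
\end{equation}
The three multiples of $\eps^2U$ in \eqref{eq:X}--\eqref{eq:mean} add up to at
most $125\,p\tau\eps^2U=\frac12\mu\alpha_kU$. Since
$\Delta_k\ge\alpha_k(U-CN)$, we conclude that
\[
  \bE[X_{k+1}\mid\cF_k]-X_k
  \le\mu\alpha_k\,pU^{p-1}(S-U)
  \le\mu\alpha_k(S^p-U^p)\le\mu\alpha_kS^p,
\]
where the middle inequality is convexity again.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{theorem}[Detailed version of Theorem~\ref{thm:main}]\label{thm:full}
Suppose that \eqref{eq:pl} and Assumptions~\ref{as:smooth}--\ref{as:lip} hold
and that $a\ge2/\mu$. Let $b=2AL+B+\mu$ and $\kappa=250\,\tau L/\mu$, and let
$p$ and $K_0$ satisfy \eqref{eq:cond}. For every $\delta\in(0,1)$, with
probability at least $1-\delta$,
\begin{equation}\label{eq:full}
  \Delta_k\le\left(\frac{5\mu a}{\delta}\right)^{1/p}
  \frac{K_0\Delta_0+5a\kappa C\bigl(p+2\log(k+1)\bigr)}{k+K_0}
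  \qquad\forall k\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $C>0$. The case $C=0$ follows by letting $C\downarrow0$, because
\eqref{eq:cond} does not involve $C$. Define
\[
  \ell_k=1+\sum_{j<k}\frac1{j+K_0}\le1+\log(k+1),\qquad
  \lambda_k=U_0^p+\mu aS^p\ell_k^2,\qquad
  Y_k=\frac{X_k}{\lambda_k}+\frac1{\ell_k}.
\]
By Lemma~\ref{lem:drift}(a), $X_k\ge0$ and $Y_0\le5/2$. Since $\lambda_k$
increases and $\mu\alpha_k=\mu a(\ell_{k+1}-\ell_k)$, Lemma~\ref{lem:drift}(b)
gives
\[
  \bE[Y_{k+1}\mid\cF_k]
  \le\frac{X_k}{\lambda_k}+\frac{\ell_{k+1}-\ell_k}{\ell_{k+1}^2}
     +\frac1{\ell_{k+1}}
  \le Y_k .
\]
By Ville's inequality, $\sup_kY_k\le5/(2\delta)$ with probability at least
$1-\delta$. On this event $U_k^p\le2X_k\le5\lambda_k/\delta$ for all $k$.
Taking $p$th roots,
\[
  U_k\le\left(\frac{5\mu a}{\delta}\right)^{1/p}\bigl(U_0+S\ell_k^{2/p}\bigr)
  \le\left(\frac{5\mu a}{\delta}\right)^{1/p}
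     \left(\frac{\Delta_0}{\alpha_{-1}}+\tfrac52\kappa C\,p\,\ell_k^{2/p}\right).
\]
As $2/p\le1$, Bernoulli's inequality gives $p\,\ell_k^{2/p}\le p+2\log(k+1)$.
Now \eqref{eq:full} follows from $\Delta_k\le\alpha_{k-1}U_k$, together with
$\alpha_{k-1}/\alpha_{-1}\le K_0/(k+K_0)$ and $\alpha_{k-1}\le2a/(k+K_0)$.
\end{proof}

To obtain Theorem~\ref{thm:main}, put
\[
  q=\log(5\mu a/\delta)>2,\qquad p_\delta=\max\{q,\,L_g/L\},\qquad
  \mathfrak c=1+ab\kappa p_\delta,
\]
and take $p=p_\delta$. The prefactor in \eqref{eq:full} is then
$e^{q/p}\le e$, and $a\kappa=250(\mu a)L\tau/\mu^2$. \qed

\begin{remark}[Coefficient one on the transient]\label{rem:one}
Keep $K_0\ge\mathfrak c$, assume $C>0$ as above, and let
$\nu=a\kappa(b\Delta_0+C)$. Take instead
$p=\max\{p_\delta,\sqrt{q(K_0-1)\Delta_0/\nu}\}$. This satisfies
\eqref{eq:cond}, since $q$, $p_\delta$ and $(K_0-1)\Delta_0/\nu$ are all at
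most $(K_0-1)/(ab\kappa)$. Inserting $e^{q/p}\le1+2q/p\le3$ and
$2qK_0\Delta_0\le4\nu p^2$ in \eqref{eq:full} gives, with probability at least
$1-\delta$,
\[
  \Delta_k\le
  \frac{K_0\Delta_0+19\sqrt{\nu qK_0\Delta_0}
        +30\nu\bigl(p_\delta+\log(k+1)\bigr)}{k+K_0}
  \qquad\forall k\ge0 .
\]
This is the form of \cite[Theorem~A.1]{kar}. Our $\nu$, which is proportional
to $\tau$, takes the place of the constant $\nu_1$ there, which carries the
factor $\tau^2d+1$.
\end{remark}

\end{document}
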